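# LIMIT LAWS FOR THE LOCALLY CROSS-VALIDATED CONDITIONAL QUANTILE ESTIMATOR UNDER LEFT TRUNCATION FOR FUNCTIONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel conditional quantile estimator for left-truncated responses and functional regressors is implemented with a number of neighbours $\hat k\in[a,b]$ chosen by cross-validation at the curve nearest to the target. We find the limit laws of $\hat k$ and of the resulting estimator, allowing $m\ge1$ validation curves. The regressor is Gaussian with a regularly varying small-ball exponent. The target is any Cameron–Martin curve or, for a uniformly convex norm, almost any curve. We assume the usual smoothness conditions and strict support conditions, that $a$ and $b$ lie between two powers of $\log n$, and that the bias is smaller than $\max(a,m)^{-1/2}$ by a power of $\log n$, with $b/\max(a,m)\to\infty$. If $m/a\to0$, then $a/\hat k$ follows the arcsine law in the limit. If $m/a\to\infty$, then $\hat k$ is of order $m$, and the limit variance is twice that obtained by simply taking $k=m$. The proofs rest on a geometric theorem: the nearest neighbours of the target have disjoint sets of nearest neighbours. A finite-dimensional counterpart is also given.

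**Keywords:** arcsine law, functional variables, local cross-validation, Lynden-Bell estimator, nearest neighbours, small-ball probability, truncated data.

**Mathematics Subject Classification:** 62G05, 62G20, 62R10, 60G15.

## 1. INTRODUCTION

Let $X$ be a random element of a separable Banach space $(\mathcal S,\|\cdot\|)$, and let $Y$ be a real response which is recorded only when it is at least as large as an independent variable $T$. Helal and Ould Saïd [11] estimate the conditional quantile of $Y$ given $X=x$ by a kernel method with Lynden-Bell weights.

Their theorems concern a deterministic bandwidth. Their computations use another one: the distance to the $k$th neighbour, where $k$ is chosen to predict best the response of the sample curve nearest to $x$. This is the local rule of Ferraty and Vieu [9, Chapter 7]. We ask which $k$ this rule selects, and what the law of the resulting estimator is.

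For complete data, the theory of cross-validation mainly consists of optimality theorems. We refer to [15] and [2] for global criteria, and to [17] and [4] for local criteria, which average over many observations. The bounds of [12] are uniform in $k$, so they apply to any selection rule but do not distinguish between rules. The fluctuations of global criteria around the optimal parameter are described in [10] and [14]. For real regressors, the estimator was studied as a process in $k$ in [6] and, for quantiles, in [5]. We know of no limit law for the local rule, even without truncation.

We obtain such laws for Gaussian regressors, with one or several validation curves, in a polylogarithmic range of $k$ where the bias is negligible at the selected scale (Theorem 4.2). The selected value remains random in the limit. Its order is the larger of two numbers supplied by the user, namely the smallest candidate and the number of validation curves. Its limit law does not depend on the process, the norm, the kernel, the quantile level or the truncation.

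The main difficulty is to understand how the neighbourhoods of nearby curves overlap. In finite dimension the overlap is almost complete. For Gaussian curves we prove that it is empty with probability tending to one (Theorem 4.1). This holds in every norm at Cameron–Martin targets, and in uniformly convex norms at almost every target.

Section 2 recalls the truncation model and Section 3 defines the rule. The results are stated in Section 4 and discussed in Section 5. Section 6 deals with finite dimension and with prediction. All proofs are in Section 7.

## 2. BACKGROUND FOR TRUNCATION MODELS

In the population, $X$ has law $\mu$, the variables $Y$ and $T$ have distribution functions (d.f.'s) $F$ and $G$, and $T$ is independent of $(X,Y)$. The endpoints of the supports of $F$ and $G$ are $a_F,b_F$ and $a_G,b_G$. We fix a version $F(\cdot|z)$ of the conditional d.f. of $Y$, carried by $[a_F,b_F]$.

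We observe $n$ independent triples $(X_i,Y_i,T_i)$ with the law of $(X,Y,T)$ given $Y\ge T$. The symbols $\mathbf P$ and $\mathbf E$ refer to these observations. Put
$$\alpha(z)=\int G(y)F(dy|z),\qquad \alpha=\int\alpha(z)\,\mu(dz).$$
An observed curve has density $\alpha(\cdot)/\alpha$ with respect to $\mu$, and its response has conditional law
$$F^*(dy|z)=\alpha(z)^{-1}G(y)F(dy|z).\tag{2.1}$$

With $R_n(y)=\#\{i:T_i\le y\le Y_i\}$, the Lynden-Bell estimator [13] of $G$ is
$$G_n(y)=\prod_{T_i>y}\Big(1-\frac1{R_n(T_i)}\Big).$$
If $F$ and $G$ are continuous, $a_G<a_F$ and $b_G<b_F$, then by [18]
$$\sup_{y\ge a_F}|G_n(y)-G(y)|=O_{\mathbf P}(n^{-1/2}).\tag{2.2}$$

Under these conditions the density $\alpha(\cdot)/\alpha$ lies between $G(a_F)>0$ and $1/G(a_F)$. Moreover $R_n/n$ is bounded away from zero on $[a_F,b_G]$ with probability tending to one. Deleting $m=o(n)$ observations then removes at most $m$ factors $1-O(1/n)$ from the product and changes each other factor by $O(m/n^2)$. It therefore changes $G_n$ by $O(m/n)$ on $[a_F,\infty)$.

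## 3. QUANTILE ESTIMATOR AND SELECTION RULE

Fix $p\in(0,1)$ and a target $x$, and let $\zeta=\inf\{y:F(y|x)\ge p\}$. For $z\in\mathcal S$, let $d_1\le d_2\le\cdots$ be the distances from $z$ to the sample curves, with ties broken by index. Let $Y_{(1)},Y_{(2)},\dots$ be the corresponding responses. The estimator of [11] with bandwidth $d_k$ is
$$F_{n,k}(y|z)=\frac{\sum_{i\le k}G_n(Y_{(i)})^{-1}K(d_i/d_k)\,H\big((y-Y_{(i)})/h_H\big)}{\sum_{i\le k}G_n(Y_{(i)})^{-1}K(d_i/d_k)},\qquad \zeta_{n,k}(z)=\inf\{y:F_{n,k}(y|z)\ge p\}.\tag{3.1}$$
Here $K$ is a kernel, $H$ is a d.f., and $d_i/d_k=1$ if $d_k=0$. The event that a Lynden-Bell weight is undefined has probability tending to zero and will be ignored.

Relabel the sample by increasing distance to $x$, and call $X_1,\dots,X_m$ the *validation curves*. Let $\tilde\zeta_k$ be the estimator (3.1), weights included, computed from the other $n-m$ observations. With $\rho_p(u)=u(p-\mathbf 1_{\{u<0\}})$, put
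$$CV(k)=\sum_{j=1}^m\frac{\rho_p\big(Y_j-\tilde\zeta_k(X_j)\big)}{G_n(Y_j)}.\tag{3.2}$$
Let $\hat k$ be any minimiser of $CV$ among the integers $a\le k\le b$. The final estimator is
$$\hat\zeta=\zeta_{n,\hat k}(x).$$
The integers $a$, $b$ and $m$ may depend on $n$.

For $m=1$ and $p=1/2$, the rule minimises the absolute, or equivalently the squared, leave-one-out error at the nearest curve. This is how we read Steps 3–6 of [11, Section 7].

## 4. ASSUMPTIONS AND MAIN RESULTS

Let $B(z,r)$ denote a closed ball, and put
$$\phi(r)=\mu(B(0,r)),\qquad \omega(r)=\sup_{z\in B(x,r)}\sup_y|F(y|z)-F(y|x)|.$$
We use the following conditions.

**(A1)** $F$ and $G$ are continuous, $a_G<a_F$ and $b_G<b_F$.

**(A2)** $K$ is Lipschitz and strictly positive on $[0,1]$, $H$ is the d.f. of a law on $[-1,1]$, and $h_H\to0$.

**(A3)** $x$ belongs to the support of $\mu$, $F(\cdot|x)$ is continuous, and $\omega(r)\to0$ as $r\to0$.

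**(A4)** $\omega(r)=O(r^\beta)$ for some $\beta>0$. Near $\zeta$, the d.f. $F(\cdot|x)$ has a positive Lipschitz density $f(\cdot|x)$.

**(A5)** $\mu$ is a centred Gaussian measure with support $\mathcal S$, and $-\log\phi$ is regularly varying at zero with index $-\tau<0$. Moreover, one of the following holds:

(i) $x$ belongs to the Cameron–Martin space $\mathcal H$ of $\mu$;

(ii) the norm is uniformly convex and $\log\mu(B(x,r))=O(|\log\phi(r)|)$ as $r\to0$.

The *$M$-list* of a curve is the set of the $M$ sample curves nearest to it, the curve itself being excluded.

**Theorem 4.1.** *Assume* (A1) *and* (A5)*, and let $M\to\infty$ with $M=n^{o(1)}$. Consider the $M$-list of $x$ and the $M$-lists of its $M$ members. With probability tending to one:*

(i) *these $M+1$ lists are pairwise disjoint;*

(ii) *in each list, the ratio of the smallest to the largest distance to the centre is at least $1-C\log M/\log n$, where $C$ is a constant;*

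(iii) *all the listed curves lie within distance $(\log n)^{-1/\tau+o(1)}$ of $x$.*

Let $W$ be a standard Brownian motion and $Z$ an independent standard normal variable. For $\theta\in[0,\infty]$ define
$$t_\theta=\operatorname*{arg\,max}_{0\le t\le\max(\theta,1)}\Big\{W(t)-\tfrac12\sqrt{\min(\theta,1)}\;t\Big\},$$
the range being $[0,\infty)$ when $\theta=\infty$. Put also
$$\sigma^2=\frac{\alpha(x)}{f(\zeta|x)^2}\int\frac{(p-\mathbf 1_{\{y\le\zeta\}})^2}{G(y)}F(dy|x).$$

**Theorem 4.2.** *Assume* (A1)–(A5)*. Write $L=\log n$ and $\ell=\max(a,m)$. Suppose that $m/a\to\theta\in[0,\infty]$ and that, for some $\varepsilon>0$,*
$$a\ge L^{\varepsilon},\qquad b\le L^{1/\varepsilon},\qquad b/\ell\to\infty,\qquad \sqrt\ell\,\big(L^{-\beta/\tau}+h_H\big)\le L^{-\varepsilon}.\tag{4.1}$$
*Then*
$$\Big(\frac{\ell}{\hat k},\ \frac{\sqrt\ell\,(\hat\zeta-\zeta)}{\sigma}\Big)\xrightarrow{\ \mathcal D\ }\big(t_\theta,\ \sqrt{t_\theta}\,Z\big),\tag{4.2}$$
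*whereas $\sqrt\ell\,(\zeta_{n,\ell}(x)-\zeta)/\sigma$ converges in distribution to $Z$.*

*If $\theta=\infty$ and $b_F<\infty$, the condition $a\ge L^\varepsilon$ may be replaced by $m\ge L^\varepsilon$. In particular $a=1$ is then allowed.*

The two extreme cases are explicit.

- The variable $t_0$ has Lévy's arcsine law. Thus for one validation curve, and more generally for $m=o(a)$,
$$\mathbf P(\hat k>ua)\longrightarrow\frac2\pi\arcsin\frac1{\sqrt u},\qquad u\ge1 .$$
- The variable $t_\infty$ is distributed as $4UZ^2$, with $U$ uniform on $[0,1]$ and independent of $Z$. Indeed, by time inversion the last zero of $W(t)-t/2$ is distributed as $4Z^2$, and before that zero the path is a Brownian bridge (see also [16]). Since $t_\infty$ has mean $2$, validating on $m$ curves gives *twice the limit variance of the choice $k=m$*.

When neither $a$ nor $m$ grows, no Gaussian assumption is needed to see that the rule fails.

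**Proposition 4.3.** *Assume* (A1)–(A3)*. If $a$ and $m$ are fixed and $b/n\to0$, then $\liminf_n\mathbf P(\hat\zeta>\zeta+\delta)>0$ for some $\delta>0$.*

## 5. DISCUSSION OF THE ASSUMPTIONS

**Remark 5.1.** Assumption (A5) covers the functions $\phi(r)\sim r^\gamma\exp(-Cr^{-\tau})$ of [11, Remark 5.2]. Examples are Brownian and fractional Brownian motion in the supremum norm or an $L^q$ norm. Case (i) is the one in which the Onsager–Machlup factor $g(x)$ of that remark is positive.

The small-ball condition of case (ii) holds for $\mu$-almost every $x$, by [8]. Case (ii) therefore covers typical curves in Hilbert spaces and in $L^q$ for $1<q<\infty$. We do not know whether Theorem 4.1 holds at typical curves in every norm.

**Remark 5.2.** The last condition in (4.1) compares the bias with $\ell^{-1/2}$, not with $b^{-1/2}$. The candidates may therefore include values of order $L^{2\beta/\tau}$, at which the bias bound and the standard deviation balance. Theorem 4.2 shows that the rule does not find these values.

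**Remark 5.3.** We take $b_G<b_F$, where [11] allows equality, in order to have (2.2). Assumption (A2) includes the uniform kernel and the kernels $K$ of the theorems in [11]. The simulation in [11] uses a kernel with $K(1)=0$ and Gaussian errors. It thus lies outside the assumptions of both papers, and we make no claim about its numerical values.

## 6. APPLICATIONS

### 6.1. THE FINITE-DIMENSIONAL SETTING

In finite dimension, the responses that determine $\hat k$ are essentially those that enter the final estimator. The arcsine law persists, but the error has a different limit.

**Theorem 6.1.** *Assume* (A1)–(A4)*, with $K$ constant on $[0,1]$ and $m=1$. Let $r\mapsto\mu(B(x,r))$ be regularly varying at zero with index $d>0$. Suppose that, for some $\varepsilon>0$,*
$$a\ge n^\varepsilon,\qquad b/a\to\infty,\qquad\sqrt a\,\big((b/n)^{\beta/d}+h_H\big)\le n^{-\varepsilon}.$$
*Then $a/\hat k$ converges in distribution to $t_0$, and*
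$$\sqrt a\,(\hat\zeta-\zeta)/\sigma\xrightarrow{\ \mathcal D\ }S\,|Z|,$$
*where the sign $S$ is independent of $Z$ and equals $+1$ with probability $1-F^*(\zeta|x)$.*

For the median without truncation, this limit is standard normal. It is the limit law of the smallest candidate $k=a$, and its variance is twice that found for Gaussian curves, since $t_0$ has mean $1/2$.

Under truncation, $1-F^*(\zeta|x)>1/2$ for the median, unless $G$ is constant on the support of $F(\cdot|x)$. The limit then has a positive mean. At the scale $a^{-1/2}$, selection brings back an upward bias of the kind that the weights were introduced to remove.

### 6.2. PREDICTION

Let the target be a new curve, independent of the sample and drawn from the population or from the observed law. Suppose that $\mu$ is as in (A5), that the norm is uniformly convex, and that (A3)–(A4) hold almost everywhere with a common $\beta$. Under the other conditions of Theorem 4.2, Remark 5.1 and dominated convergence show that (4.2) still holds, with $\zeta$ and $\sigma$ evaluated at the new curve.

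For Gaussian curves, the best rate stated in [11] is $L^{-\beta/\tau+o(1)}$. At a fixed target we can say how many validation curves are needed to reach it.

**Corollary 6.2.** *Assume* (A1)–(A5) *and $h_H\le L^{-\beta/\tau}$. Let $a=\lceil L^{\gamma_a}\rceil$, $b=\lceil L^{\gamma_b}\rceil$ and $m=\lceil L^{\gamma_m}\rceil$, where $0<\gamma_a<2\beta/\tau<\gamma_b$ and $\gamma_m\ge0$.*

(i) *If $\gamma_m<2\beta/\tau$, then $\hat\zeta-\zeta$ is of exact order $L^{-\max(\gamma_a,\gamma_m)/2}$ in probability.*

(ii) *If $\gamma_m\ge2\beta/\tau$, then $\hat\zeta-\zeta=O_{\mathbf P}(L^{-\beta/\tau+\delta})$ for every $\delta>0$.*

## 7. AUXILIARY RESULTS AND PROOFS

The letters $C$ and $c$ stand for positive constants whose values may change. Inequalities are meant for large $n$, and "w.h.p." means with probability tending to one.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$, and $\hat u$ for the measurable linear functional associated with $u\in\mathcal H$. We use the log-concavity of $\mu$ and the following facts. The first three can be found in [7].

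- *Anderson's inequality.* Translating a symmetric closed convex set does not increase its measure under a centred Gaussian law.
- *The Cameron–Martin formula.* We have $\mu(A-u)=\int_A e^{\hat u-|u|^2/2}d\mu$, and hence $\mu(B(u,r))\ge e^{-|u|^2/2}\phi(r)$.
- *Borell's inequality.* With $\Phi$ the standard normal d.f., $\mu\big(B(0,r)+\{u:|u|\le t\}\big)\ge\Phi(\Phi^{-1}(\phi(r))+t)$.
- *The geometric Brascamp–Lieb inequality* (see [3]). Let $\nu_i$ be unit vectors of a Euclidean space $E$ with $\sum_i c_i\,\nu_i\otimes\nu_i=I_E$ and $c_i>0$. Let $\Xi$ be a standard Gaussian linear map from $E$ to $\mathbb R^D$. Then $\Pr(\Xi\nu_i\in A_i\text{ for all }i)\le\prod_i\Pr(\Xi\nu_i\in A_i)^{c_i}$ for all Borel sets $A_i$.

*Proof of Theorem 4.1.* Put $L=\log n$ and $q=M^2/n=n^{-1+o(1)}$. For each $z$, the function $r\mapsto\mu(B(z,r))$ is positive and log-concave on $(0,\infty)$, with limits $0$ and $1$. Hence there is a unique radius $r(z)$ for which $B_z=B(z,r(z))$ has measure $q$. Set $A=B_x$ and $h=r(0)$. Regular variation gives, for fixed $t>0$,
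$$h=L^{-1/\tau+o(1)},\qquad\phi(th)=n^{-t^{-\tau}+o(1)}.\tag{7.1}$$

For a Borel set $E\subset A$, put $J_E(y)=\mu\{z\in E:y\in B_z\}$. The proof rests on the estimate
$$\int J_A^2\,d\mu=\iint_{A\times A}\mu(B_z\cap B_{z'})\,\mu(dz)\,\mu(dz')\le q^3n^{-c},\tag{7.2}$$
which we establish through five lemmas.

**Lemma 7.1.** *There is a constant $D\ge1$ with the following property. If $\|z-x\|\le r(x)+h$, then $h\le r(z)\le Dh$. If in addition $r'<r$ and $\mu(B(z,r))\le n^{-3/4}$, then*
$$\mu(B(z,r'))\le\mu(B(z,r))\,n^{-(r-r')/(4Dh)}.$$

*Proof of Lemma 7.1.* Anderson's inequality gives $r(z)\ge h$. In both cases of (A5) we have $\log\mu(B(x,r))=O(|\log\phi(r)|)$. By (7.1), $\mu(B(x,D_0h))\ge n^{-1/2}$ for some constant $D_0$. Thus $r(x)\le D_0h$, and $\mu(B(z,Dh))\ge n^{-1/2}$ for $D=2D_0+1$. In particular $r(z)\le Dh$.

The concave function $\log\mu(B(z,\cdot))$ has average slope at least $L/(4Dh)$ on $[r,Dh]$. Its slope to the left of $r$ is at least as large. $\square$

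For a closed ball $B$ of positive radius, define its barycentre $g_B\in\mathcal H$ by
$$\langle g_B,u\rangle=\mu(B)^{-1}\int_B\hat u\,d\mu,\qquad u\in\mathcal H .$$
We write $g_z$ for the barycentre of $B_z$.

**Lemma 7.2.** *For such balls $B,B'$ and for $u\in\mathcal H$,*
$$\mu(B-u)\le\mu(B)e^{\langle g_B,u\rangle},\qquad\int_Be^{\hat u}d\mu\le\mu(B)e^{\langle g_B,u\rangle+|u|^2/2},\tag{7.3}$$
$$\mu(B\cap B')\le\sqrt{\mu(B)\mu(B')}\;e^{-|g_B-g_{B'}|^2/8}.\tag{7.4}$$
*Moreover $|g_z|\le\sqrt{2L}$ for all $z$, and $|g_x|\le|x|$ if $x\in\mathcal H$.*

*Proof of Lemma 7.2.* The function $t\mapsto\log\mu(B-tu)$ is concave. By the Cameron–Martin formula its derivative at zero is $\langle g_B,u\rangle$. This gives the first inequality in (7.3), and the same formula turns it into the second.

By the Cauchy–Schwarz inequality,
$$\mu(B\cap B')^2\le\int_Be^{\hat u}d\mu\int_{B'}e^{-\hat u}d\mu .$$
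Applying (7.3) with $u=(g_{B'}-g_B)/2$ gives (7.4).

Finally, Jensen's inequality yields $\mu(B-g_B)\ge\mu(B)e^{|g_B|^2/2}$. The left side is at most $1$, which bounds $|g_z|$. For $B=B_x$ with $x\in\mathcal H$, it is at most $\phi(r(x))\le e^{|x|^2/2}\mu(B)$. $\square$

**Lemma 7.3.** *Fix $\eta,\delta\in(0,1]$. There are constants $C_\eta$, not depending on $\delta$, and $c>0$ with the following property. Let $w\in\mathcal H$ satisfy $|w|\le2\sqrt L$. Then for all $z\in A$ outside a set of measure at most $qn^{-c}$, there is $u\in\mathcal H$ with*
$$\|z-g_x-u\|\le\eta h,\qquad|u|\le C_\eta\sqrt L,\qquad|\langle w,u\rangle|\le\delta L.\tag{7.5}$$

*Proof of Lemma 7.3.* Write $w=|w|e$ with $|e|=1$, and $z=\hat e(z)e+z^\perp$. Under $\mu$ the two terms are independent, and $z^\perp$ is Gaussian with Cameron–Martin space $e^\perp$. By Anderson's inequality, $\mu\{\|z^\perp\|\le\eta h\}\ge\phi(\eta h)$.

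Apply Borell's inequality to the law of $z^\perp$ and use (7.1). Outside a set of measure $n^{-2}$, there is $u^\perp\in e^\perp$ with $\|z^\perp-u^\perp\|\le\eta h$ and $|u^\perp|\le C\sqrt L$, where $C$ depends only on $\eta$ and $\tau$.

By (7.3) and the Chernoff bound, $|\hat e(z)-\langle g_x,e\rangle|\le\delta\sqrt L/2$ for $z\in A$ outside a set of measure $2qn^{-\delta^2/8}$. The vector $u=\hat e(z)e+u^\perp-g_x$ then satisfies (7.5). $\square$

The next lemma is a Gaussian analogue of a result of Arias-de-Reyna, Ball and Villa [1]. They showed that two random points in the unit ball of a high-dimensional normed space are rarely much closer than $\sqrt2$.

**Lemma 7.4.** *For some $c>0$, the set $A'=\{y:\mu(A\cap B(y,1.2h))\ge qn^{-c}\}$ has measure at most $qn^{-c}$.*

*Proof of Lemma 7.4.* Fix an integer $s\ge9$ such that $(2s-2)\,0.9^{-\tau}>2s$. Let $V_1,\dots,V_s,V_1',\dots,V_s'$ be independent with law $\mu$. Let $\Pi$ be the probability that $\|V_i-V_j'\|\le1.2h$ for all $i,j$. Conditioning on $V_i\in A$ and $V_j'\in A'$ for all $i,j$, and applying Jensen's inequality twice, we get
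$$\Pi\ge q^s\mu(A')^s\,n^{-cs^2}.\tag{7.6}$$

Let $\bar V$ and $\bar V'$ be the two sample means, and put $V_{ij}=(V_i-\bar V)-(V_j'-\bar V')$. This array is independent of $\bar V-\bar V'$. By Anderson's inequality,
$$\Pi\le\Pr\big(\|V_{ij}\|\le1.2h\text{ for all }i,j\big).$$

The coefficient vectors $\nu_{ij}\in\mathbb R^{2s}$ of the $V_{ij}$ have squared length $2-2/s\ge16/9$. They span a space $E$ of dimension $2s-2$, and $\sum_{i,j}\nu_{ij}\otimes\nu_{ij}=sI_E$. After normalisation they satisfy the Brascamp–Lieb condition with equal weights of total $2s-2$.

Replace each $V_i$ and $V_j'$ by a partial sum of its Gaussian series. By Anderson's inequality, this can only increase the last probability. Apply the Brascamp–Lieb inequality and let the number of terms tend to infinity. We obtain
$$\Pi\le\phi(0.9h)^{2s-2}=n^{-(2s-2)0.9^{-\tau}+o(1)}.$$
If $\mu(A')>qn^{-c}$, then (7.6) gives $\Pi\ge n^{-2s-c(s+s^2)}$. For small $c$ this is a contradiction. $\square$

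**Lemma 7.5.** *Inequality* (7.2) *holds.*

*Proof of Lemma 7.5.* The constants $\eta$ and $\delta$ will be chosen below. Call a pair $(z,z')\in A\times A$ *regular* if:

- $\|z-z'\|>h/2$;
- $z$ satisfies (7.5) with $w=g_{z'}$ and some vector $u$;
- $z'$ satisfies (7.5) with $w=g_z$ and some vector $u'$.

This is a measurable condition, since weak compactness of balls in $\mathcal H$ makes the set of $(z,w)$ satisfying (7.5) closed. By Lemma 7.3 and the bound $\mu(B(z,h/2))\le\phi(h/2)$, the other pairs have measure at most $q^2n^{-c}$. They contribute at most $q^3n^{-c}$ to (7.2). By (7.4), so do the pairs with $|g_z-g_{z'}|>\delta\sqrt L/C_\eta$.

Call the remaining pairs *critical*. They satisfy
$$|\langle g_z,u\rangle|\le2\delta L,\qquad|\langle g_z,u'\rangle|\le\delta L.\tag{7.7}$$
If $A$ is partitioned into a bounded number of sets $E$, then $J_A=\sum_E J_E$. It therefore suffices to bound each $\int J_E^2d\mu$, which involves only pairs in $E\times E$.

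*Case* (A5)(i). Take $\eta=0.1$ and $2\delta<1-1.1^{-\tau}$. Let $E=\{z\in A:r(z)\le1.2h\}$. Then $J_E(y)\le\mu(A\cap B(y,1.2h))\le q$ and $\int J_E\,d\mu\le q^2$. Lemma 7.4 gives
$$\int J_E^2\,d\mu\le q^2\mu(A')+qn^{-c}q^2\le2q^3n^{-c}.$$

There is no critical pair with $z\notin E$. For such a pair, $B_z-g_x-u$ would contain $B(0,1.1h)$. Then (7.3), (7.7) and $|g_x|\le|x|$ would give
$$n^{-1.1^{-\tau}+o(1)}=\phi(1.1h)\le q\,e^{\langle g_z,g_x+u\rangle}\le n^{-1+2\delta+o(1)},$$
contrary to the choice of $\delta$.

*Case* (A5)(ii). By uniform convexity there is $\kappa\in(0,1]$, depending only on $D$ and the norm, such that
$$B(z,r)\cap B(z',r)\subset B\big(\tfrac12(z+z'),\,r-\kappa h\big)\quad\text{whenever }h\le r\le Dh,\ \|z-z'\|>h/2 .$$
Take $\eta=\kappa/4$ and $\delta=\kappa/(24D)$. Partition $A$ into a bounded number of sets on which $r(\cdot)$ varies by at most $\eta h$.

Consider a critical pair in one of these sets. The point $z''=z+(u'-u)/2$ is within $\eta h$ of the midpoint $(z+z')/2\in A$. Hence
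$$B_z\cap B_{z'}\subset B\big(z'',r(z)-\kappa h/2\big).$$
By (7.3) and (7.7), $\mu(B(z'',r(z)))\le qn^{3\delta/2}\le n^{-3/4}$. Lemma 7.1 now gives
$$\mu(B_z\cap B_{z'})\le qn^{3\delta/2-\kappa/(8D)}=qn^{-\kappa/(16D)},$$
which completes the proof. $\square$

We return to the sample, whose curves have a density bounded above and below with respect to $\mu$. The number of sample curves in any given $B_z$ is binomial with mean of order $M^2$. By the Chernoff bound and a union bound, w.h.p. $A$ contains at least $M$ curves, and $B_{X_j}$ contains at least $M$ other curves for each $X_j\in A$. The lists are then contained in these balls, and (iii) follows from Lemma 7.1 and (7.1).

The expected number of distinct indices $i,j,j'$ with $X_j,X_{j'}\in A$ and $X_i\in B_{X_j}\cap B_{X_{j'}}$ is at most
$$Cn^3\int J_A^2\,d\mu\le CM^6n^{-c}.$$
The expected number of distinct $i,j$ with $X_i,X_j\in A$ and $X_i\in B_{X_j}$ is at most
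$$Cn^2\int_AJ_A\,d\mu\le Cn^2\Big(q\int J_A^2\,d\mu\Big)^{1/2}\le CM^4n^{-c/2}.$$
Both tend to zero, which proves (i).

The expected number of distinct $i,j$ with $X_j\in A$ and $\mu(B(X_j,\|X_i-X_j\|))\le qM^{-5}$ is at most $Cn^2q^2M^{-5}=C/M$. The corresponding number for the centre $x$ is at most $CM^{-3}$. By Lemma 7.1, w.h.p. every distance in a list with centre $z$ is therefore at least $r(z)-20Dh\log M/L$. Since $r(z)\ge h$, this proves (ii). $\square$

*Proof of Theorem 4.2.* We use notation that also serves for Theorem 6.1. In that theorem we take $L=n$ and $\ell=a$. In both cases we put $\Lambda=\log L$.

We condition on the curves and write $\mathbf E_X$ for the conditional expectation. Let $Y_{0i}=Y_i$. For $1\le j\le m$, let $Y_{j1},Y_{j2},\dots$ be the responses outside the validation set, ordered by the distance of their curves to $X_j$.

Apply Theorem 4.1 with $M=\max(b,m)$, or use regular variation in the case of Theorem 6.1. W.h.p. all the curves involved lie in a ball $B(x,\varrho_n)$, and all kernel weights equal $K(1)(1+O(L^{-1/2}))$. After decreasing $\varepsilon$, we have $a\ge L^\varepsilon$, $\max(b,m)\le L^{1/\varepsilon}$ and
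$$\varpi:=\omega(\varrho_n)+h_H+n^{-1/2}+m/n\le\ell^{-1/2}L^{-\varepsilon}.\tag{7.8}$$
In the Gaussian case the lists are moreover disjoint, so the $Y_{ji}$ with $0\le j\le m$ and $i\le M$ are conditionally independent. We work on this event.

Define
$$\xi(y,u)=\frac{p-\mathbf 1_{\{y\le\zeta+u\}}}{G(y)},\qquad\lambda=\frac{f(\zeta|x)}{\alpha(x)},\qquad v=\lambda^2\sigma^2 .$$
The functions $G$ and $1/G$ have bounded variation on $[a_F,\infty)$. Hence (2.1), (A4) and integration by parts give, for each response $Y$ involved and small $u$,
$$\begin{gathered}\mathbf E_X\xi(Y,u)=-\lambda u+O(u^2+\varpi),\qquad\operatorname{Var}_X\xi(Y,0)=v+O(\varpi),\\ \mathbf P_X(|Y-\zeta|\le|u|)=O(|u|+\varpi).\end{gathered}\tag{7.9}$$

Put $\xi_{ji}=\xi(Y_{ji},0)-\mathbf E_X\xi(Y_{ji},0)$ and
$$e_{0k}=\zeta_{n,k}(x)-\zeta,\qquad e_{jk}=\tilde\zeta_k(X_j)-\zeta\quad(j\ge1),\qquad\bar e_{jk}=\frac1{\lambda k}\sum_{i\le k}\xi_{ji}.$$
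Let $s_k=\min(k,\ell)^{-1/2}$. For $k\ge a$ we have $s_k\le L^{-\varepsilon/2}$ and $\varpi\le s_kL^{-\varepsilon}$.

We first need a Bahadur representation, in the spirit of [5], which is uniform over the validation curves.

**Lemma 7.6.** *W.h.p., for all $0\le j\le m$ and $a\le k\le b$,*
$$|\bar e_{jk}|\le\Lambda s_k,\qquad|e_{jk}-\bar e_{jk}|\le s_kL^{-c}.$$

*Proof of Lemma 7.6.* Events of probability $O(e^{-c\Lambda^2})$ can be discarded simultaneously for $L^C$ indices. The first bound thus follows from Hoeffding's inequality.

Let $\kappa_i$ be the kernel weights divided by $K(1)$. Consider the nonincreasing function
$$\Psi(u)=k^{-1}\sum_{i\le k}\kappa_i\,\xi(Y_{ji},u).$$
For $|u|\le2\Lambda s_k$, the difference $\Psi(u)-\lambda(\bar e_{jk}-u)$ is an average of $k$ independent bounded variables. By (7.9), its mean is $O(u^2+\varpi+L^{-1/2}|u|)$, and each term has variance $O(\Lambda s_k+L^{-1})$. Bernstein's inequality gives
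$$|\Psi(u)-\lambda(\bar e_{jk}-u)|\le s_kL^{-c}$$
outside an event of probability $2e^{-\Lambda^2}$. A grid of mesh $s_k/L$ and monotonicity make this uniform in $u$, $j$ and $k$. By Section 2 and (7.8), it remains true when $G$ is replaced by its estimator.

The first point at which the resulting function is nonpositive is therefore within $s_kL^{-c}$ of $\bar e_{jk}$. This point is the error of the unsmoothed weighted quantile. Smoothing by $H$ moves the quantile by at most $h_H$. $\square$

Put $\xi_j=\xi(Y_j,0)$ for $j\le m$. The selected $\hat k$ maximises
$$\Gamma(k)=\sum_{j\le m}G_n(Y_j)^{-1}\rho_p(Y_j-\zeta)-CV(k).$$

**Lemma 7.7.** *Uniformly in $a\le k\le b$,*
$$\Gamma(k)=\sum_{j=1}^m\xi_j\bar e_{jk}-\frac{mv}{2\lambda k}+o_{\mathbf P}(1)\big(\sqrt m\,s_k+ms_k^2\big).$$

*Proof of Lemma 7.7.* Replacing $G_n(Y_j)$ by $G(Y_j)$ changes $\Gamma(k)$ by $O_{\mathbf P}(n^{-1/2}m\Lambda s_k)$, which is negligible. After this replacement,
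$$\Gamma(k)=\sum_{j}\int_0^{e_{jk}}\xi(Y_j,u)\,du=\sum_j\xi_j\bar e_{jk}+\sum_jD_{jk},\tag{7.10}$$
where
$$D_{jk}=\xi_j(e_{jk}-\bar e_{jk})+\int_0^{e_{jk}}\big(\xi(Y_j,u)-\xi_j\big)du .$$
Condition also on the observations outside the validation set, and suppose that the bounds of Lemma 7.6 hold for $j\ge1$. Then $e_{jk}$ and $\bar e_{jk}$ are fixed, while $Y_1,\dots,Y_m$ remain independent and satisfy (7.9).

Suppose first that $m<L^{\varepsilon/4}$. By (7.9), w.h.p. no validation response is within $2\Lambda a^{-1/2}$ of $\zeta$. The integrals in the $D_{jk}$ then vanish. Hoeffding's inequality bounds the remaining sum, for all $k$, by $C\Lambda\sqrt m\,s_kL^{-c}+Cm\varpi s_k$. Since $m/k=o(\sqrt m\,s_k)$, the assertion follows.

Suppose now that $m\ge L^{\varepsilon/4}$, which occurs only in the Gaussian case. By (7.9), $D_{jk}$ has mean $-\lambda\bar e_{jk}^{\,2}/2+O(s_k^2L^{-c})$ and variance $O(s_k^2L^{-c})$. It is bounded by $C\Lambda s_k$. Bernstein's inequality gives, w.h.p. for all $k$,
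$$\sum_jD_{jk}=-\frac\lambda2\sum_j\bar e_{jk}^{\,2}+O\big(ms_k^2L^{-c}+\sqrt m\,s_kL^{-c}+\Lambda^3s_k\big).$$
Given the curves only, the variables $\lambda^2k\,\bar e_{jk}^{\,2}$, $1\le j\le m$, are independent. They are uniformly subexponential, with mean $v+o(1)$. By Bernstein's inequality again, their average is $v+o_{\mathbf P}(1)$ uniformly in $k$. $\square$

We now finish the proof of Theorem 4.2. Let $R^2=\sum_{j\le m}\xi_j^2$. Then $cm\le R^2\le Cm$, and $R^2/m\to v$ in probability if $m\to\infty$. Define
$$B_n(s)=\frac1{R\sqrt{v\ell}}\sum_{i\le\ell s}\sum_{j=1}^m\xi_j\xi_{ji},\qquad B_n^0(s)=\frac1{\sqrt{v\ell}}\sum_{i\le\ell s}\xi_{0i},$$
and put $W_n(t)=tB_n(1/t)$ and $W_n^0(t)=tB_n^0(1/t)$. Let $\chi_n=m\sqrt v/(R\sqrt\ell)$. With $t=\ell/k$, the two lemmas give, uniformly in $k$,
$$\frac{\lambda\sqrt\ell}{R\sqrt v}\,\Gamma(k)=W_n(t)-\frac{\chi_n}2\,t+o_{\mathbf P}(1)(1+t)(1+\chi_n),\tag{7.11}$$
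$$\sqrt\ell\,e_{0k}/\sigma=W_n^0(t)+o_{\mathbf P}(1)(1+t).\tag{7.12}$$
For $\ell=\max(a,m)$ we have $\chi_n\to\sqrt{\min(\theta,1)}$ in probability.

Condition on the curves and on the responses in the list of $x$. These determine $B_n^0$ and the $\xi_j$. By disjointness, the variables $(R\sqrt v)^{-1}\sum_j\xi_j\xi_{ji}$, $i\le b$, are independent and centred. They have variances $1+o(1)$ and bounded fourth moments, uniformly in the conditioning. By the invariance principle, $(B_n,B_n^0)$ converges on compact sets to two independent Brownian motions. By time inversion, $(W_n,W_n^0)$ converges on compact subsets of $(0,\infty)$ to independent Brownian motions $(W,W^0)$.

The Hájek–Rényi and Kolmogorov inequalities control the two ends. For $t$ in the grid $\{\ell/k\}$,
$$\mathbf P\Big(\sup_{t\le\delta}|W_n(t)|>y\Big)\le\frac{C\delta}{y^2}+o(1),\qquad\mathbf P\Big(\sup_{t\ge t'}\frac{|W_n(t)|}t>y\Big)\le\frac C{t'y^2}+o(1).\tag{7.13}$$
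The same bounds hold for $W_n^0$.

The sequence $\hat t=\ell/\hat k$ is tight. This is immediate if $\theta<\infty$. If $\theta=\infty$, it follows from the second bound in (7.13), by comparing (7.11) with its value at $t=1$.

The grid becomes dense in $(0,\max(\theta,1))$. The limit of (7.11) has an almost surely unique maximiser $t_\theta>0$ and a positive maximum. By the first bound in (7.13), $\hat t$ therefore stays away from zero in probability. The argmax theorem and (7.12) give
$$\big(\hat t,\ \sqrt\ell\,(\hat\zeta-\zeta)/\sigma\big)\xrightarrow{\ \mathcal D\ }\big(t_\theta,W^0(t_\theta)\big).$$
Since $W^0$ is independent of $t_\theta$, this is (4.2). Taking $t=1$ in (7.12) gives the statement about $k=\ell$.

It remains to treat the case $\theta=\infty$, $b_F<\infty$ and $m\ge L^\varepsilon$. Put $a'=\lceil L^{\varepsilon/20}\rceil$. What we have proved applies to the range $[\max(a,a'),b]$, and it gives $\Gamma(m)=O_{\mathbf P}(1)$. We show that w.h.p. no $k<a'$ is selected.

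All the $e_{jk}$ are now bounded, so the first equality in (7.10) holds up to $o_{\mathbf P}(1)$. By (2.1) and (A4), its $j$th term has conditional mean at most $-ce_{jk}^2+C\varpi$. Since $m\varpi\le\sqrt m$, Hoeffding's inequality gives, w.h.p. for all $k<a'$,
$$\Gamma(k)\le-c\sum_je_{jk}^2+C\Lambda\sqrt m .$$

By (7.9) and Markov's inequality, w.h.p. at least half of the indices $j$ satisfy $\min_{i\le a'}|Y_{ji}-\zeta|>2L^{-\varepsilon/10}$. Each estimator is within $h_H$ of one of the responses it uses, so $|e_{jk}|\ge L^{-\varepsilon/10}$ for these $j$. Hence, w.h.p.,
$$\max_{k<a'}\Gamma(k)\le-cmL^{-\varepsilon/5}+C\Lambda\sqrt m\longrightarrow-\infty.\qquad\square$$

*Proof of Corollary 6.2.* Part (i) follows from (4.2), since the limit of the error has no atom at zero.

For (ii), take $\ell=\lceil L^\gamma\rceil$ with $\gamma_a<\gamma<2\beta/\tau$. The derivation of (7.11)–(7.13) used only $a\le\ell\le b$ and (7.8), so it applies to this $\ell$. Now $\chi_n\ge c$. Dividing (7.11) by $\chi_n$ and comparing with $t=1$ shows that $\ell/\hat k$ is tight. By (7.12) and (7.13), $\hat\zeta-\zeta=O_{\mathbf P}(\ell^{-1/2})$. Finally, $\gamma$ can be taken arbitrarily close to $2\beta/\tau$. $\square$

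*Proof of Theorem 6.1.* Relations (7.11)–(7.13) hold with $m=1$, $\ell=a$ and $\chi_n\to0$. Let $S_n$ be the sign of $\xi_1$. The list of $X_1$ does not contain $X_1$, so the invariance principle applies conditionally on $Y_1$. Thus $(S_n,B_n)$ converges to $(S,B)$, where $B$ is a Brownian motion independent of $S$. As before, $a/\hat k$ converges to $t_0$.

Fix $s>0$ and let $k=\lfloor as\rfloor$. The observed small-ball probability at $x$ is regularly varying with index $d$. So there is $r_k$ such that, for each fixed $u>0$, the ball $B(x,ur_k)$ contains $k(u^d+o_{\mathbf P}(1))$ curves. The ordered distances to $x$ therefore satisfy $d_1/r_k\to0$ and $d_{k+1}/r_k\to1$ in probability.

The $k$-lists of $x$ and of $X_1$ both lie in $B(x,d_{k+1}+2d_1)$, which contains $k(1+o_{\mathbf P}(1))$ curves. They thus differ by $o_{\mathbf P}(a)$ elements. Computing the conditional variance gives $B_n^0(s)-S_nB_n(s)\to0$ in probability. By tightness this holds uniformly on compact sets.

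The limit of (7.12) at $\hat k$ is therefore $S\,W(t_0)=S\max_{[0,1]}W$, which is distributed as $S|Z|$. $\square$

*Proof of Proposition 4.3.* There is $\kappa>0$ such that, w.h.p., every normalised weight in an estimator with $k$ neighbours is at most $1/(\kappa k)$. Put $\gamma=\kappa(1-p)$, and fix an integer $k_0\ge2m(a+1)/\gamma$.

Let $Q$ be the continuous law $F^*(\cdot|x)$. Choose $\zeta<y_0<y_1<y_2$ such that
$$Q((y_0,y_1))>0,\qquad Q((y_1,\infty))<\gamma/8,\qquad y_2\in\operatorname{supp}Q .$$
Condition on the curves. Since $b/n\to0$, all those used by the rule lie within $o_{\mathbf P}(1)$ of $x$.

Let $I$ consist of the validation indices and of the $a$ nearest non-validation neighbours of each validation curve. For a small fixed $\eta>0$, let $E$ be the following event:

- $|Y_i-y_2|<\eta$ for every $i\in I$;
- $Y_i\in(y_0,y_1)$ for every $i\le k_0$ outside $I$.

This event constrains a bounded number of responses, so its probability stays bounded away from zero.

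On $E$ we have $CV(\hat k)\le CV(a)\le C(\eta+h_H)$. For small $\eta$, this forces $\tilde\zeta_{\hat k}(X_1)>y_1+h_H$. Hence more than $\gamma\hat k$ of the first $\hat k$ non-validation neighbours of $X_1$ have responses above $y_1$. If $\hat k>k_0$, at least $\gamma\hat k/2$ of these responses are not constrained by $E$.

Given $E$, the unconstrained responses are independent, and each exceeds $y_1$ with probability at most $\gamma/4$. Couple their indicators with independent Bernoulli variables of parameter $\gamma/4$. The running means of the latter form a reversed martingale, so they ever reach $\gamma/2$ with probability at most $1/2$.

Therefore $\mathbf P(\hat k\le k_0\mid E)\ge1/2-o(1)$. On $E\cap\{\hat k\le k_0\}$, all the responses used at $x$ exceed $y_0$, and so $\hat\zeta\ge y_0-h_H$. $\square$
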